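\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Cm}{\mathbb C}
\newcommand{\calO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A short proof of a corrected separability criterion\\ for blind source separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note deals with the theorem of Bartels and Pinaud on the separation of
correlated, non-circular, noisy sources by optimization of the kurtosis. The
theorem is false as printed: the optimizer has to be localized, and two moments
are missing from the criterion. We first prove the corrected statement by a short
algebraic argument, which also improves the exponent in the error estimate from
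$1/4$ to the optimal value $1$. We then show that the corrections are necessary.
Lastly, we evaluate the missing moments in two imaging regimes.
\end{abstract}

\section{Introduction}

This note is a follow-up to the article \cite{BP} of Bartels and Pinaud, in which
Blind Source Separation (BSS) is used to isolate the fields of individual
scatterers. The classical theory of kurtosis-based separation
\cite{SW,DL,BH} is written for independent sources, whereas neighboring scatterers
produce correlated fields. Theorem 2.1 of \cite{BP}, announced in \cite{BPV},
addresses this situation. It asserts that an optimizer of the kurtosis lies within
$\calO(M^{1/4})$ of the vector extracting a given source, where $M$ is an explicit
measure of the dependence between the sources and of the noise. That assertion
cannot be proved literally, since it fails in examples with $M=0$. We have three
aims.

The first is to give a simple proof of the corrected theorem, in the setting of
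\cite{BP} and with a linear error bound. The argument of \cite{BP}, the only one we
know of, uses an oblique decomposition of the perturbation, three derivatives of a
curve on the sphere, and separate first and second order optimality conditions.
None of this is needed. The kurtosis is a quartic polynomial whose coefficients are
cumulants. We expand it once around the source of interest, and a single inequality
then yields both the local and the global form of the result. The proof relies on
no outside result.

Its ingredients are known. Multilinearity and additivity of cumulants underlie the
treatment of independent sources by Shalvi and Weinstein \cite{SW} and by Delfosse
and Loubaton \cite{DL}. Comparing the kurtosis at the optimizer and at the exact
solution is the last step of \cite{BP}. That quadratic growth and a perturbation
with small Lipschitz constant give a linear error is a standard principle in
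optimization, see \cite[Section 4.4]{BS}. The closest linear estimate is that of
Mu, Hsu and Goldfarb \cite{MHG} for real, nearly orthogonally decomposable tensors.
It requires all cross-cumulants to be small, while the local result below imposes no
smallness on those containing the source of interest at most once.

The second aim is to show that the corrections are forced. We give one
counterexample for each of them, together with a converse to the theorem. Apart from
a degenerate borderline case, we thereby recover the estimate of \cite{BP} whenever
it is true. One of the missing moments is, for real uncorrelated sources, a
cumulant whose vanishing is central to the identifiability theory of Ribot, Seigal
and Zwiernik \cite{RSZ}.

The third aim is to see what the corrections mean in the speckle and Random
Geometrical Optics (RGO) regimes considered in \cite{BP}.

Section \ref{sec:bss} contains the setting, the theorem, and the discussion of its
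hypotheses, and Section \ref{sec:appli} the two imaging regimes. The theorem is
proved in Appendix \ref{app:proof} and its converse in Appendix \ref{app:conv}.

\section{Blind source separation}\label{sec:bss}

We begin with a few conventions, and then recall the problem.

\paragraph{Notation.} We fix $N\ge2$, write $(u,v)=u^*v$ on $\Cm^N$, and let
$(e_j)$ be the canonical basis. Vectors carry the Euclidean norm and matrices the
operator norm (another choice only affects constants). For unit vectors,
$\dist(u,v)=\arccos\Re(u,v)$. A maximum over the empty set is zero. Unless stated
otherwise, the constants in $\calO(\cdot)$ depend only on $N$ and on an upper bound
$\mu$ for the fourth moments $\E\{|s_j|^4\}$ of the sources. These moments also
enter the constants of \cite{BP}, through bounds on the derivatives of the kurtosis.

\subsection{Generalities}

The data are
$$x=As+n,$$
with $A$ an invertible $N\times N$ complex matrix with columns $a_j$. The source
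vector $s$ and the noise $n$ are centered and independent of each other, and
$\E\{|s_j|^2\}=1$. Here $\E$ is the expectation for any probability measure, an
empirical one included. We set $C^{(s)}=\E\{ss^*\}$ and $C^{(n)}=\E\{nn^*\}$. The
data are whitened, which means that
\begin{equation}\label{white}
I=\E\{xx^*\}=AC^{(s)}A^*+C^{(n)}.
\end{equation}
For a centered random variable $y$ and a unit vector $w$, let
$$
\kappa(y)=\E\{|y|^4\}-2(\E\{|y|^2\})^2-|\E\{y^2\}|^2,\qquad K(w)=\kappa(w^*x).
$$
The source $s_1$ is extracted by the unit vector $w_0$ such that
$A^*w_0=\gamma e_1$ with $\gamma>0$. We assume throughout that
$\kappa_1:=\kappa(s_1)\ne0$, and call $\sigma$ its sign.

An \emph{optimizer} is a maximizer of $\sigma K$. We look for optimizers on the caps
$$B_r=\{w\in\Cm^N:\ \|w\|=1,\ \dist(w,w_0)\le r\},$$
the choice made in \cite{BP} being the hemisphere $B_{\pi/2}$. As in \cite{BP}, the
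phase of an optimizer $w_e$ is always adjusted so that $(w_e,w_0)\ge0$. This
preserves $K$ and does not increase the distance to $w_0$. For the same reason, an
optimizer on the hemisphere is an optimizer on the whole sphere.

\subsection{Optimality result}

For $i,j\ne1$, let
\begin{align*}
\alpha_{ij}&=\E\{s_is_j\bar s_1^2\}-\E\{s_is_j\}\E\{\bar s_1^2\},\\
\beta_{ij}&=\E\{s_i\bar s_j|s_1|^2\}-\E\{s_is_1\}\E\{\bar s_j\bar s_1\}\quad(i\ne j),
\qquad \beta_{jj}=\E\{|s_j|^2|s_1|^2\}-1.
\end{align*}
The quantities introduced in \cite{BP} are
\begin{align*}
M^{(s)}&=\max_{j\ne1}\big(|\alpha_{jj}|+|\beta_{jj}|\big)
+\max_{i,j\ne1,\ i\ne j}\big(|\alpha_{ij}|+|\beta_{ij}|\big)+\|C^{(s)}-I\|,\\
M^{(n)}&=\max_j\big(\E\{|n_j|^2\}+\E\{|n_j|^4\}\big),
\end{align*}
where we have restored in $M^{(n)}$ the moduli used in the proof given there. With
$M=M^{(s)}+M^{(n)}$, Theorem 2.1 of \cite{BP} claims that an optimizer $w_e$ on the
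hemisphere satisfies
\begin{equation}\label{claim}
\dist(w_e,w_0)=\calO(M^{1/4})\qquad\text{when $M$ is small enough.}
\end{equation}
The two moments missing from $M^{(s)}$ are, for $j\ne1$,
$$
\ell_j=\E\{s_j\bar s_1|s_1|^2\}-\E\{s_js_1\}\E\{\bar s_1^2\},\qquad
p_j=|\E\{s_js_1\}|^2.
$$
Both vanish for independent sources. We set $p=\max_{j\ne1}p_j$ if $\kappa_1<0$ and
$p=0$ if $\kappa_1>0$, and define
$$
L=\max_{j\ne1}|\ell_j|,\qquad \delta=M+L,\qquad \lambda=|\kappa_1|-2p.
$$
On the hemisphere, $s_1$ also competes with the other sources. To quantify this, we
denote the cumulant of four centered random variables by
$$
[a,b,c,d]=\E\{abcd\}-\E\{ab\}\E\{cd\}-\E\{ac\}\E\{bd\}-\E\{ad\}\E\{bc\},
$$
and let
$$
g=|\kappa_1|-\max_{\|\zeta\|\le1}\sigma\kappa\Big(\sum_{j\ne1}\zeta_js_j\Big),
\qquad T=\max_{i,j,k\ne1}\big|[s_i,\bar s_j,s_k,\bar s_1]\big|.
$$
For independent sources $T=0$, and $g>0$ means that $\sigma\kappa(s_j)<|\kappa_1|$
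for all $j\ne1$.

\begin{theorem}\label{th:main}
Suppose that $\lambda>0$. There is a constant $C_0$, depending only on $N$ and
$\mu$, such that the following holds with $r=\lambda/C_0$ as soon as
$\delta\le r^2/4$.
\begin{itemize}
\item[(i)] Every optimizer $w_e$ on $B_r$ is a local optimizer on the unit sphere,
and
\begin{equation}\label{est}
\dist(w_e,w_0)\le\frac{2C_0}{\lambda}\,\big(M^{(s)}+M^{(n)}+L\big).
\end{equation}
\item[(ii)] Every optimizer $w_e$ on the hemisphere either satisfies \eqref{est} or
lies outside $B_r$. If $g>0$, there is $\eps>0$, depending only on
$N,\mu,\lambda,g$, such that $w_e$ satisfies \eqref{est} whenever
$\delta+T\le\eps$.
\end{itemize}
\end{theorem}

Part (i) is the local result described in the introduction of \cite{BP}. It shows in
particular that if $L+p$ is added to $M^{(s)}$ and the hemisphere is replaced by a
small cap, then \eqref{claim} holds under the sole assumption $\kappa_1\ne0$, and
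with exponent $1$. Part (ii) concerns the optimizer exactly as it is defined in
\cite{BP}.

\subsection{Necessity of the conditions}

In the three examples below, $N=2$, $A=I$, $n=0$, $w_0=e_1$, $\kappa_1<0$, and $\E$
is an average over finitely many samples. In each of them $C^{(s)}=I$ and
$\alpha_{22}=\beta_{22}=0$. Hence $M=0$, and \eqref{claim} would give $w_e=w_0$
whatever the constants.

\paragraph{Example 1: localization.} Let $s_1$ and $s_2$ be independent and uniform
on $\{\pm1,\pm i\}$ and $\{\pm1\}$, respectively. Then $L=0$, $\lambda=1$, and
$K(w)=-|w_1|^4-2|w_2|^4$. The minimizers on the hemisphere are the unit multiples of
$e_2$, at distance $\pi/2$ from $w_0$. The corresponding gap is in
\cite[Section A.4]{BP}, where the inequality $x^2(1-ax)\le b$ is taken to imply that
$x$ is small, although it also holds for all $x\ge1/a$.

\paragraph{Example 2: the moment $\ell_j$.} Take six samples of $(s_1,s_2)$: the
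points $\pm(\sqrt2,1)$ once each, and the points $\pm(-1/\sqrt2,1)$ twice each. Then
$\kappa_1=-3/2$, $\lambda=3/2$, and $\ell_2=\E\{s_1^3s_2\}=1/\sqrt2$. The function
$\theta\mapsto K((\cos\theta,\sin\theta))$ has derivative $4\ell_2\ne0$ at zero, so
$w_0$ is not a critical point. The quantity $L$ does appear in
\cite[Lemma A.2]{BP}, but is lost afterwards.

\paragraph{Example 3: the moment $p_j$.} Let $s_1$ be uniform on the fifth roots of
unity, and $s_2=\bar s_1$. Then $\kappa_1=-1$, $L=0$ and $\lambda=-1$. For
$y=w^*x$ we find $\E\{|y|^4\}=1+2|w_1w_2|^2$ and $|\E\{y^2\}|=2|w_1w_2|$, so that
$K(w)=-1-2|w_1w_2|^2$. Thus $w_0$ maximizes $K$, and all local minimizers have
$|w_1|=|w_2|$. The $p_j$ are diagonal terms omitted from a double sum in the proof
of \cite[Lemma A.3]{BP}.

\medskip
The last two examples are instances of a general fact.

\begin{proposition}\label{prop:conv}
Suppose that $M\le1/(2N)$, and that there is a local optimizer on the unit sphere at
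distance $\theta$ from $w_0$. Then $L=\calO(\theta+M)$ and
$\max(-\lambda,0)=\calO(\theta+M)$.
\end{proposition}

Consequently, \eqref{claim} fails for small $M$ when $\lambda$ stays below a negative
constant. When $\lambda$ stays above a positive constant (on which the other
constants may then depend), Theorem \ref{th:main} and Proposition \ref{prop:conv}
show that \eqref{claim} holds \emph{if and only if} $w_e\in B_r$ and
$L=\calO(M^{1/4})$. We make no such claim in the borderline case $\lambda\to0$.

The exponent $1$ in \eqref{est} is optimal. Indeed, mix the law of Example 2, with
weight $h$, and the law of two independent uniform signs, with weight $1-h$. Then
$M=0$, $L=h/\sqrt2$ and $\lambda=2-h/2$, and by Proposition \ref{prop:conv} every
local optimizer is at distance at least a constant times $h$ from $w_0$.

\section{Applications to imaging}\label{sec:appli}

The size of $M^{(s)}$ in the two regimes is discussed in \cite[Section 3.2]{BP}. We
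only examine $L$ and $\lambda$, for the idealized sources considered there.

\subsection{Separability in the speckle regime}

Here $s_j=W_j^2/\sqrt2$, where $W$ is a circular complex Gaussian vector with
$\E\{|W_j|^2\}=1$. Circularity gives $\E\{s_js_1\}=0$ for all $j$, and
$\E\{W_j^2\mid W_1\}=\rho_j^2W_1^2$ with $\rho_j=\E\{W_j\overline{W}_1\}$. Since
$\E\{|W_1|^{2k}\}=k!$, we obtain
$$\lambda=\kappa_1=4,\qquad C^{(s)}_{j1}=\rho_j^2,\qquad \ell_j=6\rho_j^2.$$
Hence $L\le6M^{(s)}$. The criterion of \cite{BP} is therefore sufficient for local
separation in this regime, and the error is $\calO(M)$.

\subsection{Separability in the random geometrical optics regime}

Here the sources have modulus one, and we take them centered. Then
$$
\kappa_1=-1-|\E\{s_1^2\}|^2,\qquad \lambda=1+|\E\{s_1^2\}|^2-2p,\qquad
L\le M^{(s)}+\sqrt p\;|\E\{s_1^2\}|.
$$
Theorem \ref{th:main}(i) thus applies when $M$ and $p$ are both small. If the random
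phases are neglected, $s_j$ is a plane wave whose wave vector is proportional to the
position $\mathbf x_j$ of scatterer $j$. A scatterer at the mirror position
$\mathbf x_j=-\mathbf x_1$ gives $s_j=\bar s_1$ and $p=1$, as in Example 3. This may
be related to the difficulties with symmetric objects reported in
\cite[Section 3.4]{BP}.

\section{Conclusion}

One expansion in cumulants proves the separability theorem of \cite{BP} in corrected
form, with an optimal rate, and displays the two moments that the criterion must
contain. Like the original statement, the result locates optimizers and does not
address the convergence of algorithms. That question, and the borderline case
$\lambda=0$ where higher order terms matter, are not treated here.

\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:proof}

We first record what whitening says about $A$, then expand $K$, and finally compare
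$K(w_e)$ with $K(w_0)$. We write $C=C^{(s)}$. The constant $C_0$ will be such that
$r\le1$, so we may assume that $M\le\delta\le1/4$.

\subsection{Preliminaries}

We have $C\succeq(1-M)I$ and $0\preceq C^{(n)}\preceq NM\,I$, so \eqref{white} gives
$(1-M)AA^*\preceq I$. Applying \eqref{white} to $w_0$, and then multiplying by
$w_0^*$, we also get
$$w_0=\gamma ACe_1+C^{(n)}w_0,\qquad 1=\gamma^2+w_0^*C^{(n)}w_0.$$
It follows that
\begin{equation}\label{prelim}
\|A\|^2\le1+2M,\qquad \gamma=1+\calO(M),\qquad a_1=w_0+\calO(M).
\end{equation}

The cumulant $[\cdot,\cdot,\cdot,\cdot]$ is symmetric and multilinear, and
$\kappa(y)=[y,\bar y,y,\bar y]$. Expanding the moments shows that
$\kappa(y+y')=\kappa(y)+\kappa(y')$ for independent centered $y$ and $y'$. By
H\"older's inequality, the cumulants of the sources are $\calO(1)$ and those of the
noise are $\calO(M)$.

\subsection{Expansion of the kurtosis}

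Let $z_j=w^*a_j$ and $q=\sum_{j\ne1}z_js_j$, so that $w^*x=z_1s_1+q+w^*n$. Sorting
the terms by their degree in $q$ gives
\begin{equation}\label{expand}
\begin{split}
\kappa(w^*x)={}&\kappa_1|z_1|^4
+4|z_1|^2\,\Re\big(\bar z_1[q,\bar s_1,s_1,\bar s_1]\big)
+2\Re\big(\bar z_1^2[q,q,\bar s_1,\bar s_1]\big)\\
&+4|z_1|^2[q,\bar q,s_1,\bar s_1]+R(w)+\kappa(w^*n),
\end{split}
\end{equation}
where $R(w)=4\Re\big(\bar z_1[q,\bar q,q,\bar s_1]\big)+\kappa(q)$ collects the
degrees three and four. The coefficients in degrees one and two are read off from
the definition of the cumulant: for $i,j\ne1$,
\begin{equation}\label{coef}
\begin{aligned}
{}[s_j,\bar s_1,s_1,\bar s_1]&=\ell_j-2C_{j1},\\
[s_i,s_j,\bar s_1,\bar s_1]&=\alpha_{ij}-2C_{i1}C_{j1},\\
[s_i,\bar s_j,s_1,\bar s_1]&=\beta_{ij}-C_{ij}-C_{i1}C_{1j}\qquad(i\ne j),\\
[s_j,\bar s_j,s_1,\bar s_1]&=\beta_{jj}-|C_{j1}|^2-p_j.
\end{aligned}
\end{equation}
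Every term on the right is $\calO(\delta)$, except $p_j$. By \eqref{prelim}, the
$a_j$ are bounded and $a_1=w_0+\calO(\delta)$. Therefore
\begin{equation}\label{normal}
K(w)=\kappa_1|(w,w_0)|^4-4|(w,w_0)|^2\sum_{j\ne1}p_j|z_j|^2+R(w)+P(w),
\end{equation}
where $P$ is a real quartic polynomial in $(\Re w,\Im w)$ with coefficients
$\calO(\delta)$.

\subsection{Conclusion}

Let $w$ be a unit vector with $(w,w_0)\ge0$ and $\sigma K(w)\ge\sigma K(w_0)$. All
the optimizers in the theorem have these properties. Set
$\theta=\dist(w,w_0)\in[0,\pi/2]$ and $t=\sin\theta$. Since
$\|w-w_0\|\le\theta\le2t$, we have $P(w)-P(w_0)=\calO(\delta t)$. For $j\ne1$ we have
$w_0^*a_j=0$, so $z_j=(w-w_0\cos\theta)^*a_j$. As $\|w-w_0\cos\theta\|=t$,
\eqref{prelim} yields
\begin{equation}\label{z}
\sum_{j\ne1}|z_j|^2\le(1+2\delta)t^2.
\end{equation}
In particular $R(w)=\calO(t^3)$ and $R(w_0)=0$. We now subtract \eqref{normal} at
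$w_0$ from \eqref{normal} at $w$. Using $|(w,w_0)|^2=1-t^2$ and $-\sigma p_j\le p\le1$,
we find
$$
0\le\sigma\big(K(w)-K(w_0)\big)
\le-|\kappa_1|(2t^2-t^4)+4p\,t^2(1-t^2)+\sigma R(w)+\calO(\delta t),
$$
that is,
\begin{equation}\label{key}
2\lambda t^2(1-t^2)+|\kappa_1|t^4\le\sigma R(w)+\calO(\delta t).
\end{equation}
Both parts of the theorem follow from this inequality.

Since $R(w)=\calO(t^3)$ and $\lambda\le|\kappa_1|\le\mu+3$, it first implies that
$$2\lambda t^2\le C_0(t^3+\delta t)$$
for some $C_0\ge\mu+3$ depending only on $N$ and $\mu$. Let $r=\lambda/C_0\le1$. If
$w\in B_r$, then $t\le r$, so $C_0t^3\le\lambda t^2$ and $t\le C_0\delta/\lambda$. As
$\theta\le2t$, this is \eqref{est}. When $\delta\le r^2/4$ it gives $\theta\le r/2$.
An optimizer on $B_r$, which exists by compactness, is then interior to $B_r$, and is
a local optimizer on the sphere. This proves (i) and the first assertion of (ii).

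Suppose next that $g>0$. The definitions of $g$ and $T$, together with \eqref{z} and
$g\le|\kappa_1|$, give
$$\sigma R(w)\le(|\kappa_1|-g)t^4+\calO\big((\delta+T)t\big).$$
Inserting this in \eqref{key}, we obtain
$$
\min(2\lambda,g)\,t^2\le2\lambda t^2(1-t^2)+gt^4=\calO\big((\delta+T)t\big).
$$
Hence $\theta\le2t\le r$ when $\delta+T$ is small enough in terms of
$N,\mu,\lambda,g$. In that case $w\in B_r$, and \eqref{est} holds. \hfill$\square$

\section{Proof of Proposition \ref{prop:conv}}\label{app:conv}

Relations \eqref{prelim}--\eqref{coef} only require $M\le1/4$, and so remain valid.
Extend $K$ to $\Cm^N\setminus\{0\}$ by $F(w)=\kappa(w^*x)/\|w\|^4$. This function is
homogeneous of degree zero, and its real derivatives of order at most three are
$\calO(1)$ on the sphere. At a local optimizer, $\nabla F=0$ and
$\sigma\nabla^2F\preceq0$. Moving along a geodesic to $w_0$, we get
\begin{equation}\label{deriv}
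\nabla F(w_0)=\calO(\theta),\qquad \sigma\nabla^2F(w_0)\preceq\calO(\theta)I.
\end{equation}

Fix $j\ne1$ and let $v=\gamma(A^{-1})^*e_j$. We have $v=\calO(1)$, because
\eqref{white} gives $(1+M)AA^*\succeq I-C^{(n)}\succeq I/2$. For $\tau\in\Cm$, the
vector $w_\tau=w_0+\bar\tau v$ satisfies $w_\tau^*As=\gamma(s_1+\tau s_j)$. Write
$\simeq$ between two functions of $\tau$ whose Taylor coefficients at zero, up to
order two, differ by $\calO(M)$. By \eqref{white} and \eqref{prelim}--\eqref{coef},
$$
\|w_\tau\|^2=\E\{|w_\tau^*x|^2\}\simeq1+|\tau|^2,\qquad
\kappa(w_\tau^*x)\simeq\kappa_1+4\Re(\tau\ell_j)-4p_j|\tau|^2,
$$
and therefore
$$F(w_\tau)\simeq\kappa_1+4\Re(\tau\ell_j)-2(\kappa_1+2p_j)|\tau|^2.$$
Comparison with \eqref{deriv} shows that $\ell_j=\calO(\theta+M)$ and
$|\kappa_1|+2\sigma p_j\ge-\calO(\theta+M)$. Since $j$ is arbitrary, this gives the
bound on $L$, and the bound on $\lambda$ when $\sigma=-1$. When $\sigma=1$, we have
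$\lambda=\kappa_1>0$ and there is nothing more to prove. \hfill$\square$

\end{document}
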